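\documentclass[preprint]{elsarticle}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Cor}[Thm]{Corollary}
\theoremstyle{definition}
\newtheorem{Def}[Thm]{Definition}
\newtheorem{Rem}[Thm]{Remark}
\newtheorem{Ex}[Thm]{Example}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Rp}{\R_{\ge0}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\yr}{y_{\rm ref}}
\newcommand{\ds}[1]{\,{\rm d}#1}
\DeclareMathOperator{\RE}{Re}
\DeclareMathOperator{\ran}{ran}

\begin{document}

\begin{frontmatter}

\title{Zero dynamics and funnel control of linear systems on Hilbert spaces: exact conditions on the sensor}
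\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider linear systems $(A,B,C)$ of relative degree~$r$ on a Hilbert space, with bounded input and output operators of the same finite rank. The pair $(A,C)$ is fixed and the actuator~$B$ is regarded as unknown. We show that the zero dynamics are a $C_0$-semigroup for every~$B$ if, and only if, $CA^r(s-A)^{-1}$ is bounded on a right half-plane. If this condition holds, $(A,C)$ is exponentially detectable and the high-frequency gain is positive definite, then the standard funnel controller is feasible exactly for the minimum phase systems. Neither smoothness of~$B$ nor bounded-input, bounded-output stability of the internal dynamics is needed. If the condition fails, then for Baire generic~$B$ there are a reference signal and a funnel for which no bounded input achieves tracking. In a similar sense, $L^1$-admissibility of $CA^r$ is the exact condition for input bounds which do not depend on the width of the funnel. The first condition holds for all~$C$ with bounded $CA^{r-1}$ precisely when the semigroup is analytic, and the second one precisely when, in addition, its generator has a bounded $H^\infty$-calculus.
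\end{abstract}

\begin{keyword}
Adaptive control, infinite-dimensional systems, funnel control, zero dynamics, Byrnes--Isidori form, $H^\infty$-calculus.
\end{keyword}

\end{frontmatter}

\section{Introduction}\label{Sec:Intr}

We ask for which linear partial differential equations (PDEs) the finite-dimensional theory of funnel control remains valid. In finite dimensions, a system with relative degree~$r$ splits into a chain of integrators and its internal dynamics. This is the Byrnes--Isidori form. If the high-frequency gain is positive definite and there are no zeros in the closed right half-plane, then the funnel controller keeps the tracking error within prescribed bounds. These assumptions survive small errors in the actuator which preserve the relative degree, and this is essential for a controller which uses no model.

Funnel control goes back to Ilchmann, Ryan and Sangwin~\cite{IRS02}. We use the controller for arbitrary relative degree from~\cite{BLR18}, and refer to~\cite{BIR25} for a survey with many applications. For systems $(A,b,c)$ on a Hilbert space, Ilchmann, Selig and Trunk~\cite{IST16} constructed a Byrnes--Isidori form under the assumptions $b\in\cD(A^r)$ and $c\in\cD((A^*)^r)$. Berger, Puche and Schwenninger~\cite{BPS20} asked which PDEs belong to the system class of~\cite{BLR18}. They proved that regular well-posed internal dynamics with a bounded semigroup are allowed if they are \emph{bounded-input, bounded-output (BIBO)} stable, and applied this to the systems of~\cite{IST16}. Semilinear versions are given in~\cite{HHSW24,HWD23}, and BIBO stability is studied further in~\cite{AW26,SWZ24}. A second approach relies on passivity, and thus typically on collocated actuators and sensors~\cite{GHPR25,HR26,PRS21}. In the earlier theory of high-gain adaptive stabilization, the inverse of the transfer function is assumed to be a multiple of~$s$ plus a bounded analytic function~\cite{LO88}.

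These hypotheses are sufficient, and the question remains what is necessary. This question already arises for the zero dynamics. They are known to be a $C_0$-semigroup if $c\in\cD((A^*)^r)$, but otherwise they involve an unbounded feedback which may destroy the generator property, see~\cite{MR07,Zwa89}.

In the present paper we give necessary and sufficient conditions for linear systems on Hilbert spaces with finitely many bounded inputs and outputs. We fix the generator~$A$ and the sensor~$C$, and let the actuator~$B$ vary among all bounded operators which give relative degree~$r$. The results are as follows.
\begin{itemize}
\item If $CA^r(s-A)^{-1}$ is bounded on a right half-plane, then a Byrnes--Isidori form exists for every~$B$. Otherwise, a generic~$B$ produces zeros with arbitrarily large real part, and tracking with arbitrary accuracy by bounded inputs is impossible (Theorem~\ref{Thm:BI}).
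\item In the first case, if $(A,C)$ is exponentially detectable and the gain is positive definite, the funnel controller is feasible if, and only if, the system is minimum phase. Such actuators exist and form an open set (Theorem~\ref{Thm:Funnel}).
\item For input bounds which are independent of the accuracy, there is a similar alternative, decided by $L^1$-admissibility of $CA^r$ (Theorem~\ref{Thm:Uniform}). For generic~$B$, the BIBO assumption of~\cite{BPS20} costs one more derivative of the sensor (Proposition~\ref{Prop:BIBO}).
\item The resolvent condition holds for all sensors exactly for analytic semigroups. The admissibility condition holds for all sensors exactly for analytic semigroups with a bounded $H^\infty$-calculus (Theorem~\ref{Thm:Semigroups}).
\end{itemize}

Several tools come from semigroup theory. Our generation lemma is a finite-rank variant of a theorem of Kaiser and Weis~\cite{KW03}, proved as in~\cite{Bat05}. Creating eigenvalues by small rank-one perturbations is an idea of Desch and Schappacher~\cite{DS88}, who used it to characterize analytic semigroups; see also~\cite{AB06}. The relation between weak $L^1$-estimates and the $H^\infty$-calculus is known from~\cite{CDMY96}.

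The controller is recalled in Section~\ref{Sec:FunCon}. The conditions on the sensor are treated in Section~\ref{Sec:Sensors}. Section~\ref{Sec:Ex} contains the result on semigroups and two examples, and Section~\ref{Sec:Concl} concludes the paper.

\subsection{Nomenclature and basic concepts}

We write $\Rp=[0,\infty)$ and $\C_\omega=\{s\in\C\mid\RE s>\omega\}$. The Euclidean norm and the induced matrix norm are denoted by $|\cdot|$, the supremum norm on $\Rp$ by $\|\cdot\|_\infty$, and the Laplace transform of~$f$ by~$\hat f$. The letter~$c$ in an estimate is a constant which may change from line to line. A property holds for \emph{generic} elements of a Banach space if it holds outside a meagre set. By the Banach--Steinhaus theorem, a family of bounded operators which is pointwise bounded on a non-meagre set is uniformly bounded.

Let $A$ generate a $C_0$-semigroup $(T(t))_{t\ge0}$ on a real Hilbert space~$X$, with growth bound $\omega_0(A)$ and resolvent $R(s,A)$. Spectral notions refer to the complexification. An operator $E\in\cL(\cD(A);\R^n)$ is called \emph{resolvent bounded} for~$A$ if
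\[
 \sup_{\RE s\ge\omega}\|ER(s,A)\|<\infty
\]
for some $\omega>\omega_0(A)$. Since $R(s,A)=R(s+\lambda,A)(I+\lambda R(s,A))$, this then holds for every $\omega>\omega_0(A)$. The operator~$E$ is \emph{$L^1$-admissible} for~$A$ if
\[
 \int_0^1|ET(t)x|\ds t\le c\|x\|,\qquad x\in\cD(A).
\]
In this case, for $\omega>\omega_0(A)$ and $x\in X$, the function $ER(\cdot,A)x$ is the Laplace transform of some~$f$ with $\int_0^\infty e^{-\omega t}|f(t)|\ds t\le c_\omega\|x\|$. Hence bounded operators are $L^1$-admissible, and $L^1$-admissible operators are resolvent bounded.

We use the following results on Hilbert spaces.
\begin{enumerate}[(F1)]
\item (Gomilko~\cite{Gom99}, Shi and Feng~\cite{SF00}) A densely defined operator~$A$ whose resolvent set contains $\C_\omega$ generates a $C_0$-semigroup with $\|T(t)\|\le ce^{\omega t}$ if, and only if, for all~$x$,
\[
 \sup_{\sigma>\omega}\,(\sigma-\omega)\int_\R\|R(\sigma+i\tau,A)x\|^2+\|R(\sigma+i\tau,A)^*x\|^2\ds\tau<\infty.
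\]
\item (Gearhart and Pr\"uss~\cite{Pru84}) A generator~$A$ satisfies $\omega_0(A)<\omega$ if, and only if, its resolvent exists and is bounded on $\overline{\C_\omega}$.
\item (McIntosh~\cite{McI86}, see~\cite[Ch.~7]{Haa06}) Let $-S$ generate an exponentially stable analytic semigroup. Then $S$ has a bounded $H^\infty$-calculus if, and only if, $\sup_{|\tau|\le1}\|S^{i\tau}\|<\infty$. This is also equivalent to
\[
 \int_0^\infty\|S^{1/2}e^{-tS}x\|^2+\|(S^*)^{1/2}e^{-tS^*}x\|^2\ds t\le c\|x\|^2,\qquad x\in X.
\]
\end{enumerate}
If $K$ is a bounded holomorphic operator-valued function on some $\C_\omega$, then $K(\partial)$ denotes the causal operator on $L^2_{\rm loc}$ which multiplies Laplace transforms by~$K$. It exists by the Paley--Wiener theorem.

\subsection{System class}\label{Ssec:SysClass}

Let $r,m\in\N$. We consider mild solutions of
\begin{equation}\label{eq:sys}
 \dot x(t)=Ax(t)+Bu(t)+d(t),\quad x(0)=x^0,\qquad y(t)=Cx(t),
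\end{equation}
under the following standing assumptions.
\begin{enumerate}[({A}1)]
\item $A$ generates a $C_0$-semigroup $(T(t))_{t\ge0}$ on a real Hilbert space~$X$.
\item The \emph{sensor} $C\in\cL(X;\R^m)$ satisfies $\ran C^*\subseteq\cD((A^*)^{r-1})$, so that $CA^j$ has a bounded extension~$C_j$ for $j=0,\dots,r-1$. The map $\cO:X\to\R^{rm}$, $x\mapsto(C_0x,\dots,C_{r-1}x)$, is onto.
\item The \emph{actuator} $B\in\cL(\R^m;X)$ satisfies $C_jB=0$ for $j\le r-2$, and $\Gamma:=C_{r-1}B$ is invertible.
\end{enumerate}
Thus the system has relative degree~$r$. Surjectivity of~$\cO$ just says that an actuator exists. Indeed, if $\sum_{j\le l}a_j^\top C_j=0$, then multiplication by $A^{r-1-l}$ and by~$B$ gives $a_l^\top\Gamma=0$. We set
\[
 X_0:=\bigcap_{j\le r-2}\ker C_j,\qquad Z:=\ker\cO,\qquad F:=C_{r-1}A\in\cL(\cD(A);\R^m),
\]
where $X_0=X$ if $r=1$. The operator~$F$ is the precise meaning of $CA^r$. The disturbance satisfies $d\in L^\infty(\Rp;X_0)$. Then every mild solution satisfies $y^{(j)}=C_jx$ for $j\le r-1$.

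The actuators form an open and dense subset $\cB_*$ of the Banach space $\cB:=\cL(\R^m;X_0)$, and ``generic~$B$'' refers to this space. The open subset on which $\Gamma+\Gamma^\top>0$ is denoted by~$\cB_+$. With $R(s):=R(s,A)$, the transfer function $G(s)=CR(s)B$ satisfies
\begin{equation}\label{eq:M}
 s^rG(s)=M(s)B,\qquad M(s):=sC_{r-1}R(s)=C_{r-1}+FR(s).
\end{equation}
In particular, $s^rG(s)\to\Gamma$ as $s\to\infty$ along the real axis.

Since $\cD(A^2)$ is dense, there is a linear map $J=(J_0,\dots,J_{r-1}):\R^{rm}\to\cD(A^2)$ with $\cO J=I$. Then
\[
 P:=I-\sum_{j\le r-2}J_jC_j,\qquad \Pi:=P-B\Gamma^{-1}C_{r-1}
\]
are projections onto $X_0$ and~$Z$, respectively. Moreover, $\Pi B=0$, and $\ker P$ is a finite-dimensional subspace of $\cD(A^2)$. Define
\[
 Qz:=\Pi Az=Az-B\Gamma^{-1}Fz,\qquad z\in\cD(Q):=\cD(A)\cap Z.
\]
The map $x\mapsto(\xi,\eta)=(\cO x,\Pi x)$ is an isomorphism from~$X$ onto $\R^{rm}\times Z$. Since $x-J\xi=\eta-\Pi J\xi$, classical solutions with $d=0$ satisfy $\xi=(y,\dots,y^{(r-1)})$ and
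\begin{equation}\label{eq:BI}
\begin{aligned}
 y^{(r)}&=F(\eta-\Pi J\xi)+FJ\xi+\Gamma u,\\
 \dot\eta&=Q(\eta-\Pi J\xi)+\Pi AJ\xi.
\end{aligned}
\end{equation}
Those with $y\equiv0$ are the solutions of $\dot\eta=Q\eta$. We say that~\eqref{eq:sys} \emph{has a Byrnes--Isidori form} if $Q$ generates a $C_0$-semigroup on~$Z$, and call this semigroup the \emph{zero dynamics}. The internal dynamics in~\eqref{eq:BI} then have control and observation operators which are unbounded in general.

A number $s\in\C$ is an \emph{invariant zero} if $(s-A)x=Bv$ and $Cx=0$ for some $(x,v)\neq0$ with $x\in\cD(A)$. These equations imply $\cO x=0$, so the invariant zeros are the eigenvalues of~$Q$. The system is \emph{minimum phase} if it has no invariant zero in $\overline{\C_0}$. The pair $(A,C)$ is \emph{detectable} if $\omega_0(A+LC)<0$ for some $L\in\cL(\R^m;X)$.

\subsection{Control objective}

Given $\yr\in W^{r,\infty}(\Rp;\R^m)$, the error $e=y-\yr$ is to satisfy $\varphi(t)|e(t)|<1$ for all $t\ge0$, and the input is to be bounded. The function~$\varphi$ is taken from the set~$\Phi_r$. Here $\Phi_l$ consists of all $\varphi\in C^l(\Rp;\R)$ such that $\varphi,\dots,\varphi^{(l)}$ are bounded, $\varphi(t)>0$ for $t>0$, and $\liminf_{t\to\infty}\varphi(t)>0$.

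Our negative results do not depend on a particular controller. To state them, let $\mathcal Y_0$ be the set of reference signals with $\yr(0)=\dots=\yr^{(r-1)}(0)=0$.

\begin{Def}
System~\eqref{eq:sys} is \emph{trackable} if, for $x^0=0$, $d=0$ and every $\yr\in\mathcal Y_0$, there are $u_n\in L^\infty(\Rp;\R^m)$ whose outputs satisfy $\|y_n-\yr\|_\infty\to0$. It is \emph{uniformly trackable} if these inputs can be chosen with $\sup_n\|u_n\|_\infty<\infty$.
\end{Def}

The inputs in this definition may depend on the model and on the future of the reference signal.

\section{Funnel control}\label{Sec:FunCon}

The funnel controller of~\cite{BLR18} is
\begin{equation}\label{eq:fc}
\boxed{\begin{aligned}
 u&=-k_{r-1}e_{r-1},\qquad e_0=y-\yr,\\
 e_{i+1}&=\dot e_i+k_ie_i,\qquad i=0,\dots,r-2,\\
 k_i&=\big(1-\varphi_i^2|e_i|^2\big)^{-1},\qquad i=0,\dots,r-1,
\end{aligned}}
\end{equation}
where $\varphi_i\in\Phi_{r-i}$. We always assume $\varphi_i(0)|e_i(0)|<1$ for all~$i$.

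The input is a function of $(t,\cO x(t))$. This function is continuous, and locally Lipschitz in its second argument, on the relatively open set where all $\varphi_i|e_i|<1$. By the contraction principle, the closed-loop system has a unique maximal mild solution on an interval $[0,t^*)$. If $u$ and all $k_i$ are bounded, then $t^*=\infty$. Otherwise $x$ would have a limit at~$t^*$, from which the solution could be continued. Boundedness of~$k_i$ also implies that $e_i$ keeps a positive distance from its funnel boundary.

\begin{Def}
The controller~\eqref{eq:fc} is \emph{feasible} for~\eqref{eq:sys} if, for all $x^0\in\cD(A)$ and all $d$, $\yr$, $\varphi_i$ as above, $t^*=\infty$ and $x,u,k_0,\dots,k_{r-1}$ are bounded.

It is \emph{uniformly feasible} if the following holds for $x^0=0$, $d=0$, all $\yr\in\mathcal Y_0$ and all $\varphi_i\in\Phi_{r-i}$ with $\varphi_i(0)>0$. For each $n\in\N$, the funnel functions $n\varphi_0,\dots,n\varphi_{r-1}$ give a global solution with bounded gains, and the corresponding inputs satisfy $\sup_n\|u_n\|_\infty<\infty$.
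\end{Def}

The second notion concerns only the input--output behaviour from rest. Feasibility implies trackability, and uniform feasibility implies uniform trackability.

The next lemma collects the part of the analysis which does not involve the system. The bounds are as in~\cite{BLR18}, and $V$ is the usual logarithmic barrier function, cf.~\cite{TGT09}. We write
\begin{equation}\label{eq:vw}
 v:=\big(\tfrac{\rm d}{{\rm d}t}+1\big)^{r-1}y,\qquad w:=\dot v+v.
\end{equation}

\begin{Lem}\label{Lem:Chain}
Consider a solution on $[0,t^*)$ for which $y^{(r-1)}$ is locally absolutely continuous. Let $t_0\in[0,t^*)$ satisfy $\varphi_i(t_0)>0$ for all~$i$. Then, on $[t_0,t^*)$, the functions
\[
 k_0,\dots,k_{r-2},\qquad e,\dots,e^{(r-1)},\qquad e^{(r)}-\dot e_{r-1}
\]
are bounded by a constant which depends only on $t_0$, the $\varphi_i$ and the $k_i(t_0)$. With $\varphi=\varphi_{r-1}$, $k=k_{r-1}$ and $V=\log k$ we have
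\begin{equation}\label{eq:V}
 \dot V=-2\varphi^2u^\top(w+\beta),\qquad 0\le V\le k-1\le\sqrt{k^2-k}=\varphi|u|,
\end{equation}
where $\beta:=\dot e_{r-1}+(\dot\varphi/\varphi)e_{r-1}-w$ is bounded on $[t_0,t^*)$.
\end{Lem}

\begin{proof}
The $\varphi_i$ are bounded away from zero on $[t_0,\infty)$, so all $e_i$ are bounded. For $i\le r-2$, the equation $\dot e_i=e_{i+1}-k_ie_i$ gives
\[
 \tfrac{\rm d}{{\rm d}t}\big(\varphi_i^2|e_i|^2\big)\le c-2k_i\varphi_i^2|e_i|^2=c-2(k_i-1).
\]
Hence $k_i\le\max\{k_i(t_0),1+c/2\}$. Furthermore, for all~$i$,
\begin{equation}\label{eq:kdot}
 \dot k_i=2k_i^2\big(\varphi_i\dot\varphi_i|e_i|^2+\varphi_i^2e_i^\top\dot e_i\big).
\end{equation}
By induction on $j\le r-1$, the difference $e^{(j)}-e_j$ is a polynomial in $k_i$, $\varphi_i^{(l)}$ and the components of~$e_i$, where $i+l\le j-1$. For $j=r-1$, the derivative of this polynomial does not contain $k_{r-1}$. This proves the bounds, and the bound for~$\beta$ follows because $w-y^{(r)}$ is a linear combination of $y,\dots,y^{(r-1)}$. Finally, \eqref{eq:V} follows from~\eqref{eq:kdot} and $\varphi^2|e_{r-1}|^2=1-1/k$.
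\end{proof}

The usual proof continues with a pointwise bound for $w-\Gamma u$, which is supplied by BIBO stability of the internal dynamics. The following example shows why we want to avoid this.

\begin{Ex}\label{Ex:Transport}
Consider the damped transport equation
\begin{equation}\label{eq:transport}
\begin{aligned}
 \partial_tx(t,\theta)&=\partial_\theta x(t,\theta)-x(t,\theta)+\mathfrak b(\theta)u(t),\\
 y(t)&=\int_0^{2\pi}\mathfrak c(\theta)x(t,\theta)\ds\theta,
\end{aligned}
\end{equation}
on $X=L^2(0,2\pi)$ with periodic boundary conditions. For $\mathfrak b,\mathfrak c\in X$ with $\langle\mathfrak b,\mathfrak c\rangle>0$ it has relative degree one. A sensor which averages over a subinterval has a discontinuous profile, so $\mathfrak c\notin\cD(A^*)$ and~\cite{IST16} does not apply. The system is passive for $\mathfrak b=\mathfrak c$, but this says nothing about nearby profiles~$\mathfrak b$. In Section~\ref{Sec:Ex} we determine the profiles~$\mathfrak c$ for which funnel control tolerates small errors in~$\mathfrak b$.
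\end{Ex}

\section{A class of sensors for funnel control}\label{Sec:Sensors}

We introduce three conditions on the pair $(A,C)$.

\begin{Def}
The sensor~$C$ satisfies
\begin{enumerate}[(S1)]
\item if $F$ is resolvent bounded for~$A$;
\item if $F$ is $L^1$-admissible for~$A$;
\item if $F$ has a bounded extension~$C_r$, and $C_rA$ is $L^1$-admissible for~$A$.
\end{enumerate}
\end{Def}

\begin{Rem}
We have (S3)$\Rightarrow$(S2)$\Rightarrow$(S1). The assumption on the sensor in~\cite{IST16} says that $F$ is bounded, and hence lies between (S3) and~(S2). If $A$ generates a group, then (S1) implies $L^2$-admissibility of~$F$ by~\cite[Cor.~5.2.4]{TW09}, so that (S1) and (S2) coincide.
\end{Rem}

\subsection{The Byrnes--Isidori form}

\begin{Lem}\label{Lem:Pert}
Let $E\in\cL(\cD(A);\R^n)$ and $E'\in\cL(\cD(A);\R^{n'})$ be resolvent bounded for~$A$. Let $N\in\cL(\R^n;X)$ and $\omega>\omega_0(A)$. Set $\Delta(s):=I-ER(s)N$ and $A':=A+NE$ with domain $\cD(A)$.
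\begin{enumerate}[(i)]
\item $\Delta(s)\to I$ as $|s|\to\infty$ in $\overline{\C_\omega}$.
\item $A'$ generates a $C_0$-semigroup, and $E'$ is resolvent bounded for~$A'$. If $E$ and $E'$ are $L^1$-admissible for~$A$, then $E'$ is $L^1$-admissible for~$A'$.
\item The following are equivalent: $\omega_0(A')<\omega$; $A'$ has no eigenvalue in $\overline{\C_\omega}$; $\Delta(s)$ is invertible for all $s\in\overline{\C_\omega}$.
\end{enumerate}
\end{Lem}

\begin{proof}
For $x\in\cD(A)$ we have $ER(s)x=s^{-1}(Ex+ER(s)Ax)\to0$. As $ER(s)$ is uniformly bounded, this extends to all $x\in X$ and proves~(i). Whenever $\Delta(s)$ is invertible, the factorization $s-A'=(I-NER(s))(s-A)$ gives
\begin{equation}\label{eq:res}
 R(s,A')=R(s)\big(I+N\Delta(s)^{-1}ER(s)\big).
\end{equation}
By~(i), $\Delta^{-1}$ exists and is bounded on some $\overline{\C_{\omega'}}$ with $\omega'\ge\omega$. If $N_1,\dots,N_n$ are the columns of~$N$, then on this half-plane
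\begin{align*}
 \|R(s,A')x\|&\le\|R(s)x\|+c\|x\|\sum_{j}\|R(s)N_j\|,\\
 \|R(s,A')^*x\|&\le c\|R(s)^*x\|.
\end{align*}
So $A'$ is a generator by~(F1), and $E'$ is resolvent bounded for~$A'$ by~\eqref{eq:res}. In the $L^1$-admissible case, $ER(\cdot)N$ is the transform of a function whose norm in $L^1(e^{-\omega't}\ds t)$ is less than one for large~$\omega'$. By~\eqref{eq:res} and the Neumann series, $E'R(\cdot,A')x$ is the transform of a function whose norm in this space is at most $c\|x\|$. This proves~(ii).

If $\Delta(s)a=0$ with $a\neq0$, then $x=R(s)Na$ satisfies $Ex=a$ and $A'x=sx$. If $\Delta$ is invertible on $\overline{\C_\omega}$, then $\Delta^{-1}$ is bounded there by~(i), and $\omega_0(A')<\omega$ by~\eqref{eq:res} and~(F2). This proves~(iii).
\end{proof}

We will apply the lemma to the operators
\[
 F_1:=F+\sum_{j=0}^{r-1}\binom rjC_j,\qquad A_1:=A-B\Gamma^{-1}F_1,\qquad\cD(A_1)=\cD(A).
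\]
Note that $F_1$ extends $C(A+I)^r$ and does not depend on~$B$. By~(A3),
\begin{equation}\label{eq:A1}
 \cO A_1=\Lambda\cO\ \text{ on }\cD(A),\qquad A_1=Q\ \text{ on }\cD(A)\cap Z,
\end{equation}
where $\Lambda$ is the block companion matrix of $(s+1)^rI_m$.

\begin{Thm}\label{Thm:BI}
Assume {\rm(A1)} and~{\rm(A2)}.
\begin{enumerate}[(a)]
\item If {\rm(S1)} holds, then~\eqref{eq:sys} has a Byrnes--Isidori form for every $B\in\cB_*$.
\item If {\rm(S1)} fails, then for generic~$B$ the system~\eqref{eq:sys} has invariant zeros with arbitrarily large real part, has no Byrnes--Isidori form, and is not trackable.
\end{enumerate}
\end{Thm}

\begin{proof}
\emph{Step 1}: We show~(a). By Lemma~\ref{Lem:Pert}, $A_1$ generates a $C_0$-semigroup $(T_1(t))_{t\ge0}$. By~\eqref{eq:A1} we have $\cO T_1(t)=e^{t\Lambda}\cO$. So $Z$ is invariant, and the restricted semigroup has generator~$Q$.

\emph{Step 2}: Let (S1) fail and fix $\omega>\max\{0,\omega_0(A)\}$. We show that
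\[
 \mathcal U_\omega:=\{B\in\cB_*\mid\det G\text{ has a zero in }\C_\omega\}
\]
is open and dense in~$\cB$. It is open by Hurwitz's theorem, because $\det G\not\equiv0$ by~\eqref{eq:M}. Since $P\cD(A)\subseteq\cD(A)$, the actuators with range in $\cD(A)$ are dense. It suffices to approximate such a~$B$.

Choose $s_n=\sigma_n+i\tau_n\in\C_\omega$ with $\|M(s_n)\|\to\infty$. The operators are real, so we may assume $\tau_n\ge0$. From $\|M(s)\|\le c|s|/\RE s$ we get $\tau_n/\sigma_n\to\infty$. For $x\in\cD(A)$,
\[
 M(s)x=C_{r-1}x+C_{r-1}R(s)Ax.
\]
Therefore $M(s_n)(I-P)$ is bounded, and $M(s_n)B\to\Gamma$ by Lemma~\ref{Lem:Pert}(i). For large~$n$, let $\ell_n$ be a row of $(M(s_n)B)^{-1}M(s_n)$ of maximal norm, say the row with index~$j_n$. Then $\|\ell_n\|\to\infty$, so there are real unit vectors $x_n$ with $|\ell_nx_n|\to\infty$.

The functional $\ell_n$ is complex, while the perturbation of~$B$ has to be real. We therefore use a second bounded sequence of real vectors, $x_n':=\tau_nR(\tau_n)x_n$. By the resolvent identity,
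\[
 M(s_n)x_n'=\frac{\tau_n}{\tau_n-s_n}\big(M(s_n)x_n-s_nC_{r-1}R(\tau_n)x_n\big),
\]
where the last term in the bracket is bounded. Since also $\ell_n(I-P)$ is bounded, we obtain
\[
 |\ell_nPx_n|\to\infty,\qquad\frac{\ell_nPx_n'}{\ell_nPx_n}\to\frac1{1-i}\notin\R.
\]
Hence there are real linear combinations $h_n\in X_0$ of $Px_n$ and $Px_n'$ such that $h_n\to0$ and $\ell_nh_n=-1$. Let $B_n$ arise from~$B$ by adding $h_n$ to the column with index~$j_n$. Then $B_n\to B$ and
\[
 \det\big(M(s_n)B_n\big)=\det\big(M(s_n)B\big)(1+\ell_nh_n)=0.
\]
By~\eqref{eq:M}, $B_n\in\mathcal U_\omega$ for large~$n$.

\emph{Step 3}: We show~(b). By Step~2, a generic~$B$ lies in $\mathcal U_\omega$ for all large $\omega\in\N$. If $G(s)a=0$ with $a\ne0$, then the pair $(R(s)Ba,a)$ shows that $s$ is an invariant zero. So $Q$ has eigenvalues with arbitrarily large real part and is not a generator.

Now choose $s_0$ with $\RE s_0>\max\{0,\omega_0(A)\}$ and a unit vector~$q$ with $q^*G(s_0)=0$. For $x^0=0$ and $d=0$, every bounded input gives $q^*\hat y(s_0)=0$. Take $\yr\in C_c^\infty((0,\infty);\R^m)$ with $q^*\hat y_{\rm ref}(s_0)\neq0$. Then
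\[
 \|y-\yr\|_\infty\ge(\RE s_0)\,|q^*\hat y_{\rm ref}(s_0)|>0
\]
for all bounded inputs, so the system is not trackable.
\end{proof}

\subsection{Feasibility of the funnel controller}

Under (S1) the system can be inverted by means of the semigroup $(T_1(t))_{t\ge0}$. Define
\[
 K_0(s):=F_1R(s,A_1),\qquad K(s):=K_0(s)B\Gamma^{-1}.
\]
By Lemma~\ref{Lem:Pert}, on every half-plane $\overline{\C_\omega}$ with $\omega>\omega_0(A_1)$ the function $K_0$ is bounded, and $K(s)\to0$ as $|s|\to\infty$.

\begin{Lem}\label{Lem:Inverse}
Assume {\rm(S1)}, and let $x^0\in\cD(A)$ and $u\in L^2_{\rm loc}$. Then $y^{(r-1)}$ is locally absolutely continuous, the function~$w$ from~\eqref{eq:vw} is in $L^2_{\rm loc}$, and
\begin{align}
 x(t)&=T_1(t)x^0+\int_0^tT_1(t-\tau)\big(B\Gamma^{-1}w(\tau)+d_1(\tau)\big)\ds\tau,\label{eq:invx}\\
 w-\Gamma u&=K(\partial)w+C_{r-1}d+F_1T_1(\cdot)x^0+K_0(\partial)d_1,\label{eq:invu}
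\end{align}
where $d_1:=d-B\Gamma^{-1}C_{r-1}d$. In particular, for large $\RE s$,
\begin{equation}\label{eq:Ginv}
 \Gamma G(s)^{-1}=(s+1)^r\big(I-K(s)\big).
\end{equation}
\end{Lem}

\begin{proof}
By causality we may assume that $u$ and $d$ have compact support. For large $\RE s$ we have $\hat x=R(s)(x^0+B\hat u+\hat d)$. Moreover, $v=Dx$ with $D=\sum_j\binom{r-1}jC_j$. This operator satisfies $D(A+I)=F_1$, and $D=C_{r-1}$ on~$X_0$. Hence
\begin{equation}\label{eq:what}
 (s+1)\hat v-v(0)=\Gamma\hat u+C_{r-1}\hat d+F_1\hat x.
\end{equation}
Since $x^0\in\cD(A)$ and $F_1R(s)$ is bounded, the right-hand side is the transform of an exponentially weighted $L^2$-function. So $v\in W^{1,2}_{\rm loc}$, and both sides equal~$\hat w$. It follows that
\[
 (s-A_1)\hat x=x^0+B\hat u+\hat d+B\Gamma^{-1}F_1\hat x=x^0+B\Gamma^{-1}\hat w+\hat d_1.
\]
This is~\eqref{eq:invx}, and inserting it into~\eqref{eq:what} gives~\eqref{eq:invu}. For $x^0=0$ and $d=0$ we have $\hat w=(s+1)^rG\hat u$, which yields~\eqref{eq:Ginv}.
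\end{proof}

The following is our main positive result. Its proof uses $K(s)\to0$ without any rate, whereas both BIBO stability and the condition of~\cite{LO88} force $K(s)=O(1/|s|)$.

\begin{Thm}\label{Thm:Funnel}
Assume {\rm(A1)}, {\rm(A2)} and~{\rm(S1)}, and let $(A,C)$ be detectable. For $B\in\cB_+$ the following are equivalent.
\begin{enumerate}[(i)]
\item The system~\eqref{eq:sys} is minimum phase.
\item The zero dynamics are exponentially stable.
\item The funnel controller~\eqref{eq:fc} is feasible.
\end{enumerate}
The actuators $B\in\cB_+$ with these properties form a non-empty open subset of~$\cB$.
\end{Thm}

\begin{proof}
Choose $L$ such that $\tilde A:=A+LC$ satisfies $\omega_0(\tilde A)<0$.

\emph{Step 1}: We show, for all $B\in\cB_*$, that (i) and~(ii) are equivalent to $\omega_0(A_1)<0$, and that this is an open condition. We have $A_1=\tilde A+NE$ with
\[
 N=-(L,\ B\Gamma^{-1}),\qquad E=\begin{pmatrix}C\\F_1\end{pmatrix},
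\]
and $E$ is resolvent bounded for~$\tilde A$ by Lemma~\ref{Lem:Pert}(ii). By~\eqref{eq:A1}, every eigenvalue $s\neq-1$ of~$A_1$ is an eigenvalue of~$Q$. So (i) implies $\omega_0(A_1)<0$ by Lemma~\ref{Lem:Pert}(iii), applied to~$\tilde A$. This implies~(ii), which implies~(i). In this case $I-ER(s,\tilde A)N$ has a bounded inverse on $\overline{\C_0}$. As this matrix depends continuously on~$B$, uniformly in~$s$, the condition is open.

\emph{Step 2}: We construct a minimum phase actuator with $\Gamma=I$. The operator $W=\int_0^\infty e^{t\tilde A}e^{t\tilde A^*}\ds t$ is non-negative and injective, and $2\RE\langle W\tilde A^*p,p\rangle=-\|p\|^2$ for $p\in\cD(\tilde A^*)$. Define
\[
 Ba:=W\cO^*(\cO W\cO^*)^{-1}(0,\dots,0,a),\qquad a\in\R^m.
\]
Then (A3) holds with $\Gamma=I$. Suppose that $(s-A)x=Ba$ and $Cx=0$, where $\RE s\ge0$. Then $\cO x=0$ and $x=R(s,\tilde A)W\cO^*b$ with $b=(\cO W\cO^*)^{-1}(0,\dots,0,a)$. For $p=R(s,\tilde A)^*\cO^*b$ we find
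\[
 0=\RE\langle\cO x,b\rangle=\RE\langle W(\bar s-\tilde A^*)p,p\rangle=(\RE s)\langle Wp,p\rangle+\tfrac12\|p\|^2.
\]
Thus $p$, $b$, $a$ and $x$ vanish, and the system is minimum phase.

\emph{Step 3}: Assume~(i), and consider a maximal solution on $[0,t^*)$ with $x^0\in\cD(A)$. Fix $t_0\in(0,t^*)$. By Lemmas~\ref{Lem:Chain} and~\ref{Lem:Inverse}, the function~$v$ is bounded on $[0,t^*)$. Choose $\varepsilon\in(0,1)$ with $\omega_0(A_1)<-\varepsilon$, and put
\[
 z:=w-\Gamma u,\qquad\|f\|_t^2:=\int_0^te^{2\varepsilon(\tau-t)}|f(\tau)|^2\ds\tau.
\]
We show that for every $\delta>0$ there is $c_\delta>0$ with
\begin{equation}\label{eq:small}
 \|z\|_t\le\delta\|u\|_t+c_\delta,\qquad t\in[0,t^*).
\end{equation}
The functions $d$, $d_1$ and $F_1T_1(\cdot)x^0$ are bounded, and $K_0$ is bounded on $\overline{\C_{-\varepsilon}}$. By causality and Plancherel's theorem on the line $\RE s=-\varepsilon$, the last three terms in~\eqref{eq:invu} are bounded in $\|\cdot\|_t$, uniformly in~$t$.

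On the same line, $|K(s)|\le\delta+c_\delta/|s+1|$, because $K(s)\to0$. Let $w_t$ be equal to~$w$ on $[0,t]$ and zero afterwards. Then $\hat w_t/(s+1)$ is the transform of a function~$v_t$ which equals $v(\tau)-e^{-\tau}v(0)$ for $\tau\le t$ and $e^{t-\tau}v_t(t)$ for $\tau\ge t$. Since $0<\varepsilon<1$, the integral $\int_0^\infty e^{2\varepsilon(\tau-t)}|v_t(\tau)|^2\ds\tau$ is bounded uniformly in~$t$. Plancherel's theorem gives $\|K(\partial)w\|_t\le\delta\|w\|_t+c_\delta$. Altogether,
\[
 \|z\|_t\le\delta\big(|\Gamma|\,\|u\|_t+\|z\|_t\big)+c_\delta.
\]
As $\|z\|_t$ is finite and $\delta$ is arbitrary, \eqref{eq:small} follows.

\emph{Step 4}: We show that (i) implies~(iii). Let $\gamma>0$ be the smallest eigenvalue of $\frac12(\Gamma+\Gamma^\top)$. By~\eqref{eq:V},
\begin{equation}\label{eq:Vdot}
 \dot V\le-2\varphi^2|u|\big(\gamma|u|-|z|-|\beta|\big)
\end{equation}
almost everywhere on $[t_0,t^*)$. There $\beta$ is bounded, $\varphi$ is bounded and bounded away from zero, and $V\le\varphi|u|$. By Young's inequality there are $c_1,c_2>0$ such that
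\[
 \dot V+2\varepsilon V+c_1|u|^2\le c_2\big(1+|z|^2\big).
\]
We integrate with the weight $e^{2\varepsilon(\tau-t)}$ and use that $u$ is bounded on $[0,t_0]$. This gives
\[
 V(t)+c_1\|u\|_t^2\le c+c_2\|z\|_t^2,\qquad t\in[t_0,t^*).
\]
Now apply~\eqref{eq:small} with $4c_2\delta^2\le c_1$. It follows that $V(t)$, $\|u\|_t$ and $\|w\|_t$ are bounded. Hence $k_{r-1}=e^V$ and $u$ are bounded. The other gains are bounded by Lemma~\ref{Lem:Chain}, so $t^*=\infty$. The state is bounded by~\eqref{eq:invx} and the Cauchy--Schwarz inequality, since $\omega_0(A_1)<-\varepsilon$.

\emph{Step 5}: We show that (iii) implies~(i). Suppose that $s_0\in\overline{\C_0}$ is an invariant zero. Then $CR(s_0,\tilde A)B$ is singular. Let $q_0^*\ne0$ be a left null vector, and set $\ell:=q_0^*CR(s_0,\tilde A)$. Then $\ell\neq0$, $\ell B=0$ and
\[
 \ell A=s_0\ell-q^*C\ \text{ on }\cD(A),\qquad q^*:=q_0^*+\ell L.
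\]
Choose a real $\vartheta\in W^{r,\infty}(\Rp)$ which vanishes near zero and satisfies
\[
 \alpha:=\lim_{\sigma\downarrow0}\,(\RE s_0+\sigma)\,|\hat\vartheta(s_0+\sigma)|>0.
\]
If $\RE s_0>0$, a suitable bump function will do. If $s_0=i\tau$, take $\vartheta(t)=\cos\tau t$ for $t\ge1$. Apply the controller with $x^0=0$, $\yr=\vartheta a$, $d=\vartheta h$ and $\varphi_i\equiv n$, where $a\in\R^m$ and $h\in X_0$. Then $x$ is bounded, $\|e\|_\infty\le1/n$, and
\[
 (\ell h-q^*a)\hat\vartheta(s)=(s-s_0)\ell\hat x(s)+q^*\hat e(s),\qquad s\in\C_0.
\]
Multiply by $\RE s$, put $s=s_0+\sigma$ and let $\sigma\downarrow0$. This gives $\alpha|\ell h-q^*a|\le|q|/n$. Since $n$, $a$ and $h$ are arbitrary, $q=0$ and $\ell$ vanishes on~$X_0$. So $\ell=\sum_{j\le r-2}a_j^*C_j$ for some $a_j\in\C^m$, and $\ell A=s_0\ell$. As $\cO$ is onto, comparing coefficients from the highest index downwards gives $\ell=0$, a contradiction.
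\end{proof}

Theorems~\ref{Thm:BI} and~\ref{Thm:Funnel} combine to the following characterization.

\begin{Cor}\label{Cor:Main}
Assume {\rm(A1)} and~{\rm(A2)}, and let $(A,C)$ be detectable. Then the following are equivalent.
\begin{enumerate}[(i)]
\item The sensor satisfies~{\rm(S1)}.
\item A Byrnes--Isidori form exists for every actuator.
\item The funnel controller is feasible for a non-empty open set of actuators.
\item The system is trackable for a non-meagre set of actuators.
\end{enumerate}
\end{Cor}

\begin{Rem}
Lemma~\ref{Lem:Chain} bounds $\cO x$ without using a bound for~$d$. Steps~3 and~4 therefore also apply if $d(t)$ is replaced by a nonlinear term $f(t,x(t))\in X_0$. Here $f$ is to be measurable in~$t$, locally Lipschitz in~$x$ uniformly in~$t$, and bounded on every set on which $\cO x$ is bounded.
\end{Rem}

\subsection{Input bounds independent of the accuracy}

The bound for the input in Theorem~\ref{Thm:Funnel} depends on the funnel. We now determine when this dependence can be removed. For $B\in\cB_*$ and large real~$s$, set
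\[
 H(s):=(s+1)^{-r}G(s)^{-1},
\]
so that $H(s)\to\Gamma^{-1}$ as $s\to\infty$. Let $\cM$ be the algebra of Laplace transforms of $m\times m$ matrix measures~$\mu$ on~$\Rp$ such that $\int e^{-\omega t}\ds{|\mu|(t)}<\infty$ for some~$\omega$. The limit of $\hat\mu(s)$ as $s\to\infty$ is $\mu(\{0\})$. If this matrix is invertible, then $\hat\mu^{-1}\in\cM$, by the Neumann series for large~$\omega$.

\begin{Lem}\label{Lem:Baire}
If $H\in\cM$ for a non-meagre set of actuators, then {\rm(S2)} holds. If $s(H-\Gamma^{-1})\in\cM$ for a non-meagre set of actuators, then {\rm(S3)} holds.
\end{Lem}

\begin{proof}
Put $l=1$ in the first case and $l=2$ in the second. In both cases $H^{-1}\in\cM$. By~\eqref{eq:M}, the function $g_B(t):=C_{r-1}T(t)B$ satisfies
\[
 s\hat g_B=\big(\tfrac s{s+1}\big)^rH^{-1}\in\cM.
\]
For $l=2$ we also have
\[
 s(s\hat g_B-\Gamma)=s\Big(\big(\tfrac s{s+1}\big)^r-1\Big)H^{-1}-H^{-1}\,s(H-\Gamma^{-1})\,\Gamma\in\cM.
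\]
So the $l$-th distributional derivative of~$g_B$ is a finite measure on $(0,1)$ for a non-meagre set of~$B$. Apply the Banach--Steinhaus theorem to the maps $B\mapsto\int_0^1\psi^{(l)}g_B\ds t$, where $\psi\in C_c^\infty(0,1)$ and $|\psi|\le1$. It shows that the total variation of this measure is at most $c\|B\|$ for all $B\in\cB$. Since $X=X_0\oplus\ker P$, and $\ker P\subseteq\cD(A^2)$ is finite-dimensional, we obtain
\[
 \int_0^1|C_{r-1}A^lT(t)x|\ds t\le c\|x\|,\qquad x\in\cD(A^2).
\]
As $\cD(A^2)$ is a core for~$A$, the case $l=1$ gives~(S2). For $l=2$, the function $g=C_{r-1}T(\cdot)x$ satisfies
\[
 |Fx|=|\dot g(0)|\le|g(1)-g(0)|+\int_0^1|\ddot g|\ds t\le c\|x\|.
\]
So $F$ has a bounded extension, and (S3) follows.
\end{proof}

The equivalence in the next theorem does not require detectability or exponential stability of the zero dynamics.

\begin{Thm}\label{Thm:Uniform}
Assume {\rm(A1)} and~{\rm(A2)}.
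\begin{enumerate}[(a)]
\item Let {\rm(S2)} hold and $B\in\cB_+$. Then $K=\hat\kappa$ for a locally integrable function~$\kappa$, and the following are equivalent.
\begin{enumerate}[(i)]
\item The system~\eqref{eq:sys} is uniformly trackable.
\item $\kappa\in L^1(\Rp;\R^{m\times m})$.
\item The funnel controller~\eqref{eq:fc} is uniformly feasible.
\end{enumerate}
These statements hold if $(A,C)$ is detectable and the system is minimum phase.
\item If {\rm(S2)} fails, then for generic~$B$ the system is not uniformly trackable.
\end{enumerate}
\end{Thm}

\begin{proof}
\emph{Step 1}: We show, for any $B\in\cB_*$ and without~(S2), that uniform trackability makes~$H$ the transform of a finite measure. By Lemma~\ref{Lem:Baire}, this proves~(b).

For $f\in L^\infty(\Rp;\R^m)$, define $\yr\in\mathcal Y_0$ by $\hat y_{\rm ref}=(s+1)^{-r}\hat f$. A weak$^*$ limit point~$u$ of the inputs~$u_n$ has output~$\yr$, so $\hat u=H\hat f$. By the closed graph theorem, $\|u\|_\infty\le c\|f\|_\infty$. Constant functions~$f$ show that $H/s=\hat h$ for a bounded matrix function~$h$. For $f\in C_c^\infty((0,\infty);\R^m)$ we have $u=h*\dot f$, which is continuous. Given $\psi\in C_c^\infty((0,t);\R^m)$, choose $f=\psi(t-\cdot)$ and evaluate~$u$ at~$t$. This gives
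\[
 \Big|\int_0^\infty h(\tau)\dot\psi(\tau)\ds\tau\Big|\le c\|\psi\|_\infty,
\]
with $c$ independent of~$t$. So $h$ has bounded variation on $(0,\infty)$, and $H=s\hat h$ is the transform of a finite measure.

\emph{Step 2}: Let (S2) hold. By Lemma~\ref{Lem:Pert}(ii), $F_1$ is $L^1$-admissible for~$A_1$. Hence $\kappa$ exists, and it is integrable if $\omega_0(A_1)<0$. By Step~1 in the proof of Theorem~\ref{Thm:Funnel}, this is the case for detectable minimum phase systems. By~\eqref{eq:Ginv} we have $\Gamma H=I-\hat\kappa$, so (i) implies~(ii) by Step~1. Clearly, (iii) implies~(i).

\emph{Step 3}: We show that (ii) implies~(iii). Consider the maximal solution for the funnel functions $n\varphi_i$. All constants below are independent of~$n$. The functions $ne_i$ obey the recursion in~\eqref{eq:fc} for the funnel functions~$\varphi_i$, with the same gains, and $k_i(0)=1$. The estimates in Lemma~\ref{Lem:Chain} use only this recursion, so with $t_0=0$ they bound $v$ and~$\beta$ independently of~$n$.

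By~\eqref{eq:invu}, $z=w-\Gamma u=\kappa*w$. This is a Volterra equation for~$w$ with the continuous forcing term~$\Gamma u$, so $w$ and $z$ are locally bounded. Let $|f|_t$ denote the supremum norm on $[0,t]$. Inequality~\eqref{eq:Vdot} holds with $n\varphi$ in place of~$\varphi$. By~\eqref{eq:V}, $\varphi|u|$ is an increasing function of~$V$, and it vanishes at time zero. On $[0,t]$ it decreases whenever it exceeds $\|\varphi\|_\infty(|z|_t+|\beta|_t)/\gamma$. Since $\inf\varphi>0$, we conclude that
\[
 |u|_t\le c\,(1+|z|_t).
\]
For $\delta>0$ write $\kappa=\kappa_1+\kappa_2$, where $\|\kappa_1\|_{L^1}\le\delta$ and $\kappa_2$ is smooth with compact support in $(0,\infty)$. Then $\kappa_2*w=(\dot\kappa_2+\kappa_2)*v$, and therefore
\[
 |z|_t\le\delta\big(|\Gamma|\,|u|_t+|z|_t\big)+c_\delta.
\]
For small~$\delta$, the last two estimates bound~$u$ independently of $t$ and~$n$. By~\eqref{eq:V}, $k_{r-1}\le1+n\varphi|u|$ is bounded for each~$n$, so the solution is global.
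\end{proof}

We close this section by locating the BIBO assumption of~\cite{BPS20}. For linear systems it leads to an equation
\[
 y^{(r)}=\Gamma u+\sum_{j=0}^{r-1}\mu_j*y^{(j)}
\]
with finite matrix measures~$\mu_j$ on~$\Rp$. Accordingly, we say that~\eqref{eq:sys} is \emph{of BIBO type} if $\Gamma G(s)^{-1}=s^rI-\sum_{j<r}s^j\hat\mu_j(s)$ for such measures.

\begin{Prop}\label{Prop:BIBO}
If {\rm(S3)} holds and $(A,C)$ is detectable, then every minimum phase system~\eqref{eq:sys} is of BIBO type. If {\rm(S3)} fails, then for generic~$B$ the system is not of BIBO type.
\end{Prop}

\begin{proof}
Under (S3), $F_1$ extends to a bounded operator, and $F_1A_1-C_rA$ is bounded. By Lemma~\ref{Lem:Pert}(ii), $F_1A_1$ is $L^1$-admissible for~$A_1$. Since $\omega_0(A_1)<0$, the function $\kappa=F_1T_1(\cdot)B\Gamma^{-1}$ lies in $W^{1,1}(\Rp;\R^{m\times m})$. So $(s+1)K$ is the transform of a finite measure, and the first claim follows from~\eqref{eq:Ginv}. A system of BIBO type satisfies $s(H-\Gamma^{-1})\in\cM$, so the second claim follows from Lemma~\ref{Lem:Baire}.
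\end{proof}

\section{Classes of semigroups and examples}\label{Sec:Ex}

We now let the sensor vary as well. Let $\cS$ be the Banach space of all $C\in\cL(X;\R^m)$ with $\ran C^*\subseteq\cD((A^*)^{r-1})$, with the norm $\sum_j\|C_j\|$. The sensors form an open subset of~$\cS$, and conditions (S1) and (S2) make sense on all of~$\cS$.

\begin{Thm}\label{Thm:Semigroups}
Assume {\rm(A1)}, and let $r,m\in\N$ and $\lambda>\omega_0(A)$.
\begin{enumerate}[(a)]
\item If the semigroup is analytic, then every $C\in\cS$ satisfies~{\rm(S1)}, and feasibility in Theorem~\ref{Thm:Funnel} extends to all $x^0\in X$. Otherwise, {\rm(S1)} fails for generic $C\in\cS$.
\item If the semigroup is analytic and $\lambda-A$ has a bounded $H^\infty$-calculus, then every $C\in\cS$ satisfies~{\rm(S2)}. Otherwise, {\rm(S2)} fails for generic $C\in\cS$.
\end{enumerate}
\end{Thm}

\begin{proof}
Put $S=\lambda-A$. The map $D\mapsto C=DS^{1-r}$ is an isomorphism from $\cL(X;\R^m)$ onto~$\cS$, and $DS-(-1)^rF$ is bounded. So $C$ satisfies (S1) or (S2) if, and only if, $DS$ is resolvent bounded or $L^1$-admissible, respectively.

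\emph{Step 1}: We show~(a). The semigroup is analytic if, and only if, $SR(s)$ is bounded on $\overline{\C_\lambda}$. In this case every $DS$ is resolvent bounded. Otherwise this holds only for a meagre set of~$D$, by the Banach--Steinhaus theorem.

Let the semigroup be analytic and $x^0\in X$. By maximal $L^2$-regularity on Hilbert spaces~\cite{dS64}, a mild solution with locally square integrable forcing lies in $\cD(A)$ at almost all times. We may therefore restart the closed-loop solution at such a time in $(0,t^*)$, with shifted data.

\emph{Step 2}: We show~(b). Consider the estimate
\begin{equation}\label{eq:weak}
 \int_0^\infty|\langle Se^{-tS}x,p\rangle|\ds t\le c\|x\|\|p\|,\qquad x\in\cD(A),\ p\in X.
\end{equation}
It implies that every $DS$ is $L^1$-admissible. Conversely, suppose that $DS$ is $L^1$-admissible for a non-meagre set of~$D$. Apply the Banach--Steinhaus theorem to the maps $D\mapsto DST(\cdot)x\in L^1((0,1);\R^m)$, where $x\in\cD(A)$ and $\|x\|\le1$. This gives~\eqref{eq:weak} with the integral taken over $(0,1)$, and exponential stability of $e^{-tS}$ extends it to $(0,\infty)$.

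It remains to characterize~\eqref{eq:weak}. If it holds, then every $C\in\cS$ satisfies~(S1), so the semigroup is analytic by~(a). With Euler's gamma function~$\Gamma_{\rm E}$,
\[
 S^{-i\tau}x=\frac1{\Gamma_{\rm E}(1+i\tau)}\int_0^\infty t^{i\tau}Se^{-tS}x\ds t,\qquad x\in\cD(A).
\]
By~\eqref{eq:weak} these operators are uniformly bounded for $|\tau|\le1$, and (F3) gives the bounded $H^\infty$-calculus. Conversely, for an analytic semigroup,
\[
 |\langle Se^{-tS}x,p\rangle|\le\|S^{1/2}e^{-tS/2}x\|\,\|(S^*)^{1/2}e^{-tS^*/2}p\|.
\]
So a bounded $H^\infty$-calculus implies~\eqref{eq:weak}, by (F3) and the Cauchy--Schwarz inequality.
\end{proof}

In particular, suppose that $A$ admits at least one sensor. Then all systems with generator~$A$ which satisfy (A2) and~(A3) have a Byrnes--Isidori form if, and only if, the semigroup is analytic.

There are exponentially stable analytic semigroups on Hilbert spaces without a bounded $H^\infty$-calculus, see~\cite[Sec.~9.1]{Haa06}. For these, with $r=m=1$, a generic sensor satisfies (S1) but not~(S2). The funnel controller is then feasible for an open set of actuators. Yet for a generic actuator in this set there is a reference signal for which the inputs of any controller must become unbounded as the funnel narrows.

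\begin{Ex}
Let $\Omega\subset\R^n$ be a bounded domain and $X=L^2(\Omega)$. Let $A$ be a uniformly elliptic second-order operator in divergence form, with bounded measurable real coefficients and Dirichlet boundary conditions. It is given by a closed sectorial form, so the semigroup is analytic and $\lambda-A$ has a bounded $H^\infty$-calculus for large~$\lambda$, see~\cite[Ch.~7]{Haa06}. Take $m$ actuators and $m$ sensors with arbitrary profiles in $L^2(\Omega)$, such that $CB+(CB)^\top>0$ and the system is minimum phase. Then no eigenvector of~$A$ for an eigenvalue in $\overline{\C_0}$ lies in $\ker C$. As the resolvent is compact, $(A,C)$ is detectable, cf.~\cite[Sec.~5.2]{CZ95}. Hence the funnel controller with $r=1$ is feasible for all $x^0\in L^2(\Omega)$, and it is uniformly feasible.
\end{Ex}

\begin{Ex}
We return to the transport equation~\eqref{eq:transport}. Let $\mathfrak c_n$ be the coefficients of~$\mathfrak c$ in the orthonormal Fourier basis. Then
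\[
 \|FR(s)\|^2=\sum_{n\in\mathbb Z}\frac{(1+n^2)|\mathfrak c_n|^2}{|s+1-in|^2}.
\]
Taking $s=in$ shows that (S1) implies
\begin{equation}\label{eq:Fourier}
 \sup_{n\in\mathbb Z}|n\,\mathfrak c_n|<\infty.
\end{equation}
Conversely, \eqref{eq:Fourier} implies (S2), by Parseval's identity for the Fourier series $t\mapsto e^tFT(t)x$. The semigroup is exponentially stable. For $\mathfrak b=\mathfrak c\neq0$ the system is minimum phase, because $(s-A)x=\mathfrak ca$ and $\langle x,\mathfrak c\rangle=0$ imply $(\RE s+1)\|x\|^2=0$.

If $\mathfrak c$ is the indicator function of a proper subinterval, then \eqref{eq:Fourier} holds. So the funnel controller is feasible and uniformly feasible for all~$\mathfrak b$ in an $L^2$-neighbourhood of~$\mathfrak c$. Since $F$ is unbounded, Proposition~\ref{Prop:BIBO} shows that for generic~$\mathfrak b$ in this neighbourhood the system is not of BIBO type.

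On the other hand, for $0<\alpha<1$ the profile $\mathfrak c(\theta)=\sum_{j\ge0}2^{-\alpha j}\cos(2^j\theta)$ is H\"older continuous with exponent~$\alpha$, but violates~\eqref{eq:Fourier}. The collocated system is passive and minimum phase. Nevertheless, for generic~$\mathfrak b$, and thus for profiles arbitrarily close to~$\mathfrak c$ in~$L^2$, the system is not trackable.
\end{Ex}

\section{Conclusion}\label{Sec:Concl}

We have characterized the sensors for which linear systems of relative degree~$r$ on a Hilbert space have a Byrnes--Isidori form for all bounded actuators. The condition is a resolvent bound for $CA^r$. For detectable pairs $(A,C)$, the same condition decides whether tracking with prescribed performance is possible for an open set of actuators. If it is, then the standard funnel controller achieves it for all minimum phase systems with positive definite gain. Input bounds independent of the accuracy correspond to $L^1$-admissibility of $CA^r$. Requiring these conditions for all sensors leads to analyticity and to the bounded $H^\infty$-calculus.

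The negative statements are generic, and they do not exclude that funnel control works for a particular actuator. Our arguments use the Hilbert space structure, the finite number of inputs and outputs, and an integer relative degree. It remains to be seen which conditions take the place of (S1) and~(S2) without these assumptions.

\end{document}
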